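\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\clD}{\overline{D}}
\newcommand{\dv}{\operatorname{div}}

\title{A short proof of the error estimate for filtered gradient flows\\ in mass optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the error estimate of Okazaki and Yamada for filtered Wasserstein gradient flows in topology optimization. The filter is a contraction in a suitable $C^1$-norm, which follows from one application of the maximum principle. We then compare the filtered and unfiltered flows along characteristics. The argument covers heat conduction and linear elasticity at once, and it improves the order of the error in the filter parameter $\eta$ from $\eta^{\frac12-\gamma}$ to $\eta$.
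\end{abstract}

\begin{flushleft}
{\bf MSC2020 Subject Classifications: 35Q93, 35B50, 49Q22}
\end{flushleft}

\section{Introduction}
Topology optimization asks how to place material in a design domain $D$ so that the resulting structure performs as well as possible. Methods that describe the material by a density are usually combined with a smoothing step, called a filter. Bourdin \cite{Bourdin01} proved the existence of optimal designs when the density is filtered by convolution, and Lazarov and Sigmund \cite{LS11} studied filters defined by equations of Helmholtz type.

When only the total mass is prescribed, a design may be viewed as a probability measure, as in the work of Bouchitt\'e and Buttazzo \cite{BB01}. Okazaki and Yamada \cite{OY24,OY26} proposed to improve such a design along a Wasserstein gradient flow. In \cite{OY26}, they smooth the objective function with the Neumann heat semigroup and pass its sensitivity through an elliptic filter with a parameter $\eta>0$. Their main theorem \cite[Theorem 4.5]{OY26} compares the filtered flow $\mu^\eta_t$ with the unfiltered flow $\mu_t$ on a convex $C^3$ domain: for each $\gamma\in(0,\frac12)$ there is a constant $A$ such that
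\begin{equation}\label{original}
\cW_2(\mu_t,\mu_t^\eta)\le A\eta^{\frac12-\gamma}te^{At}.
\end{equation}
The difficulty is that the measures may be singular, so the error in the velocity must be bounded pointwise, while the filter equation degenerates as $\eta\to0$. The proof in \cite{OY26}, the only one known to us, combines a maximum estimate, a Schauder estimate and two interpolation inequalities in H\"older spaces. Two interpolation parameters are then tuned as powers of $\eta$ so that one term can be absorbed. The result is transferred to the flows by differentiating $\cW_2^2$ along optimal couplings.

The purpose of this article is to prove \eqref{original} more simply. We use the fact that the filter does not increase $\max(|\nabla w|^2+Kw^2)$, for a constant $K$ independent of $\eta$ (Lemma \ref{contraction}). The error in the sensitivity is itself the image under the filter of a function of size $O(\eta)$ in $C^1$, and so its gradient is $O(\eta)$. This replaces the whole argument in H\"older spaces. Elliptic regularity is needed only for the smoothness of the heat kernel and for the well-posedness of the filter at a fixed $\eta$, as it is in \cite{OY26}. We finish by following two particles that start at the same point, which avoids differentiating the Wasserstein distance. The outcome, Theorem \ref{main}, is \eqref{original} with $\min\{\eta,1\}$ in place of $\eta^{\frac12-\gamma}$, for all the distances $\cW_q$ and without the assumption that the loads are square integrable.

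Both techniques are classical. Lemma \ref{contraction} is an instance of Bernstein's method. For gradient bounds of this kind for Neumann problems in convex domains, see Kahane \cite{Kahane01} and Bertoldi and Fornaro \cite{BF04}; the boundary inequality that we use is recorded, for example, in \cite[Lemma 2.4]{CGL22}. The comparison along characteristics goes back to Dobrushin \cite{Dobrushin79}. The Lipschitz bound for the sensitivity (Lemma \ref{sensitivity}) follows the energy argument of \cite{OY26}, which we shorten by subtracting the state equations in weak form. All three steps are proved below, and no result of \cite{OY26} is used.

The article is organized as follows. Section \ref{prelim} fixes notation and states the standard facts that we need. Section \ref{formulation} describes the two optimization problems and proves an energy estimate, which also yields the existence results of \cite{OY26}. Section \ref{error} contains the proof of the error estimate.

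\section{Preliminary}\label{prelim}
Throughout, $D\subset\R^d$ is a bounded convex domain, $\bn$ is its outward unit normal, and $\cP(\clD)$ is the narrowly compact set of Borel probability measures on $\clD$. We write $\|\cdot\|_q$ for the norm of $L^q(D)$ and $\|\cdot\|_{C^k}$ for that of $C^k(\clD)$. Vectors and matrices carry the Euclidean norm. For $q\in[1,\infty)$, the Wasserstein distance is
\[
\cW_q(\mu,\nu):=\inf_\pi\Big(\int|x-y|^q\,\pi(dxdy)\Big)^{1/q},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. We use three standard facts.

\medskip\noindent\emph{The Neumann heat semigroup.}
For $t>0$, the Neumann heat kernel $p_t^r$ is symmetric, continuous and strictly positive on $\clD\times\clD$, and has integral one in each variable (see e.g.\ \cite{BH91,Davies89}). For a finite signed measure $m$ on $\clD$, or a function in $L^1(D)$ regarded as a measure, put
\[
p_tm(x):=\int_{\clD}p_t^r(x,y)\,m(dy).
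\]
If $\partial D$ is $C^3$, then $p_tm\in C^2(\clD)\cap C^\infty(D)$ and
\begin{equation}\label{heat}
\partial_\bn p_tm=0\ \text{on }\partial D,\qquad
\|p_tm\|_{C^2}+\|\Delta p_tm\|_{C^2}\le C(t,D)\,|m|(\clD).
\end{equation}
Indeed, $p_tm=\sum_je^{-\omega_jt}(\int\phi_j\,dm)\phi_j$, where $-\Delta\phi_j=\omega_j\phi_j$ are the normalized Neumann eigenfunctions. By elliptic regularity, $\|\phi_j\|_{C^2}$ grows at most polynomially in $\omega_j$. By Weyl's law, the series and its termwise Laplacian therefore converge absolutely in $C^2(\clD)$.

\medskip\noindent\emph{The Neumann problem} \cite[Section 6.7 and Theorem 6.17]{GT}.
Let $\partial D$ be $C^3$ and $\eta>0$. Let $a\in C^2(\clD)$ and $h\in C^1(\clD)$ be smooth in $D$, with $\min a>0$. Then
\begin{equation}\label{neumann}
w-\eta\dv(a\nabla w)=h\ \text{in }D,\qquad\partial_\bn w=0\ \text{on }\partial D
\end{equation}
has a unique solution $w\in C^2(\clD)\cap C^\infty(D)$. Its $C^2$-norm is bounded in terms of $\eta$, $D$ and upper bounds for $\|a\|_{C^2}$, $1/\min a$ and $\|h\|_{C^1}$. We use this bound only to know that the filtered flow has characteristics; its value enters no estimate.

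\medskip\noindent\emph{The method of characteristics.}
Let $\theta_t(x)$ be a bounded Borel vector field on $[0,T]\times\clD$. A solution of $\partial_t\mu_t+\dv(\mu_t\theta_t)=0$ is a narrowly continuous curve in $\cP(\clD)$ such that
\[
\int_0^T\!\!\int_{\clD}(\partial_t\phi+\theta_t\cdot\nabla\phi)\,d\mu_t\,dt=0
\qquad\text{for all }\phi\in C_0^\infty((0,T)\times\R^d).
\]
If $\theta_t$ is Lipschitz in $x$, uniformly in $t$, then every solution has the form
\begin{equation}\label{char}
\mu_t=(X_t)_\sharp\mu_0,\qquad X_t(x)=x+\int_0^t\theta_s(X_s(x))\,ds,
\end{equation}
where, for $\mu_0$-a.e.\ $x$, the path $X_t(x)$ lies in $\clD$ and satisfies the integral equation for all $t\in[0,T]$. This is \cite[Proposition 8.1.8]{AGS}, once $\theta_t$ is extended to $\R^d$ by composition with the projection onto $\clD$. Almost every path stays in $\clD$ because it is continuous and lies in $\clD$ at all rational times.

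\section{Formulation of mass optimization}\label{formulation}
We recall the setting of \cite{OY26}. Let $\Gamma_0,\Gamma_1\subset\partial D$ be disjoint, with $\Gamma_0$ of positive surface measure, and let $H^1_{\Gamma_0}$ be the space of $H^1$-functions whose trace vanishes on $\Gamma_0$. The material law is a bounded function $\kappa\in C^1((0,\infty))$ such that $k:=\inf\kappa>0$ and $\kappa'$ is bounded and Lipschitz.

\subsection{Heat conduction and linear elastic structures}
Each problem is described by a space $V$ and a linear differential operator $E$. For heat conduction,
\[
V=H^1_{\Gamma_0}(D),\qquad Eu=\nabla u.
\]
For linear elasticity with Lam\'e constants $\lambda_1,\lambda_2>0$,
\[
V=H^1_{\Gamma_0}(D;\R^d),\qquad
Eu=\Big(\sqrt{2\lambda_1}\,\frac{\nabla u+(\nabla u)^T}{2},\ \sqrt{\lambda_2}\,\dv u\Big),
\]
so that $Eu\cdot E\phi$ is the product of the stress of $u$ and the strain of $\phi$. By the inequalities of Poincar\'e and Korn, $\|Eu\|_2$ is equivalent to the $H^1$-norm on $V$, and we take it as the norm of $V$.

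The loads $f\in V^*$ and $g\in H^{-\frac12}(\Gamma_1)$ define $\ell\in V^*$ by $\ell(\phi)=\langle f,\phi\rangle+\langle g,\phi|_{\Gamma_1}\rangle$. For a measurable density $\rho>0$, the state $u_\rho\in V$ is the unique solution of
\begin{equation}\label{state}
\int_D\kappa(\rho)\,Eu_\rho\cdot E\phi\,dx=\ell(\phi)\qquad\text{for all }\phi\in V.
\end{equation}
The objective function and its relaxation with parameter $\delta>0$ are
\[
J(\rho):=\tfrac12\ell(u_\rho),\qquad J_\delta(\mu):=J(p_\delta\mu)\quad(\mu\in\cP(\clD)).
\]

\begin{lem}\label{energy}
For all densities $\rho,\tilde\rho>0$,
\[
\|Eu_\rho\|_2\le k^{-1}\|\ell\|_{V^*},\qquad
\|E(u_{\tilde\rho}-u_\rho)\|_2\le k^{-1}\|(\kappa(\rho)-\kappa(\tilde\rho))Eu_\rho\|_2.
\]
\end{lem}
\begin{proof}
For the first bound, take $\phi=u_\rho$ in \eqref{state}. For the second, test the two state equations with $v=u_{\tilde\rho}-u_\rho$ and subtract. The loads cancel, leaving
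\[
\int_D\kappa(\tilde\rho)|Ev|^2\,dx=\int_D(\kappa(\rho)-\kappa(\tilde\rho))\,Eu_\rho\cdot Ev\,dx.
\]
Now apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Minimizers of the relaxed problems}
Lemma \ref{energy} also gives the existence and approximation results of \cite[Section 3]{OY26}, which are obtained there from H-convergence. They are not needed for the error estimate. Let $\cD$ be the set of probability densities $\rho$ such that $\min p^r_t\le\rho\le\max p^r_t$ for some $t>0$.

\begin{prop}
Each $J_\delta$ is narrowly continuous and has a minimizer in $\cP(\clD)$. Moreover, $\min J_\delta\to\inf_{\cD}J$ as $\delta\to0$.
\end{prop}
\begin{proof}
By Lemma \ref{energy} and dominated convergence, $J$ is continuous on $\cD$ for convergence in measure. If $\mu_n\to\mu$ narrowly, then $p_\delta\mu_n\to p_\delta\mu$ pointwise. Thus $J_\delta$ is continuous on a compact space and has a minimizer. Finally, $p_\delta$ maps $\cP(\clD)$ into $\cD$, and $p_\delta\rho\to\rho$ in $L^2(D)$ for every $\rho\in\cD$. Hence $\inf_\cD J\le\min J_\delta\le J(p_\delta\rho)\to J(\rho)$.
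\end{proof}

\section{Error estimate for the filtered gradient flow}\label{error}
From now on $\partial D$ is $C^3$, and $\delta,\ep>0$ are fixed. The letter $A$ denotes constants that depend only on $\delta$, $\ep$ and the data of Section \ref{formulation}. In particular, they do not depend on $\eta$, on $T$ or on any measure.

The sensitivity and its relaxation are
\[
S[\rho]:=\beta\kappa'(\rho)|Eu_\rho|^2,\qquad S_\delta[\mu]:=p_\delta\big(S[p_\delta\mu]\big).
\]
The formulas in \cite[Examples 4.2 and 4.3]{OY26} have $\beta=1$, while the derivative of $J$ has $\beta=-\frac12$. We allow any $\beta\in[-1,1]$, so both are covered. For $\eta>0$, the filtered sensitivity $S^\eta[\mu]$ is the solution of \eqref{neumann} with $a=p_\ep\mu$ and $h=S_\delta[\mu]$. The unfiltered and filtered flows are the solutions of
\begin{equation}\label{flows}
\partial_t\mu_t=\dv\big(\mu_t\nabla S_\delta[\mu_t]\big),\qquad
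\partial_t\mu^\eta_t=\dv\big(\mu^\eta_t\nabla S^\eta[\mu^\eta_t]\big).
\end{equation}

We first show that the filter is a contraction.

\begin{lem}\label{contraction}
Let $a\in C^2(\clD)$ be positive, and let $K$ be a constant such that
\begin{equation}\label{K}
K\ge\frac{d\,|\nabla a|^2}{4a^2}+\frac{|\nabla^2a|}{a}\quad\text{on }\clD.
\end{equation}
If $\eta>0$, $h\in C^1(\clD)$ and $w\in C^2(\clD)\cap C^3(D)$ satisfy \eqref{neumann}, then
\[
\max_{\clD}\big(|\nabla w|^2+Kw^2\big)\le\max_{\clD}\big(|\nabla h|^2+Kh^2\big).
\]
\end{lem}
\begin{proof}
Put $L=\dv(a\nabla\,\cdot\,)$ and $\Phi=|\nabla w|^2+Kw^2$, and let $M$ be the maximum on the right-hand side. The product rule gives
\begin{align*}
\tfrac12L\Phi={}&\nabla w\cdot\nabla Lw+KwLw\\
&+\Big[a|\nabla^2w|^2-(\nabla a\cdot\nabla w)\Delta w-\nabla^2a(\nabla w,\nabla w)+Ka|\nabla w|^2\Big].
\end{align*}
Since $|\nabla^2w|^2\ge(\Delta w)^2/d$, the first two terms in the bracket add up to at least $-\frac{d}{4a}|\nabla a|^2|\nabla w|^2$. So the bracket is nonnegative by \eqref{K}. Using $\eta Lw=w-h$ and $2\xi\cdot(\xi-\zeta)\ge|\xi|^2-|\zeta|^2$, we get
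\begin{equation}\label{interior}
\eta L\Phi\ge2\nabla w\cdot\nabla(w-h)+2Kw(w-h)\ge\Phi-M\quad\text{in }D.
\end{equation}
On $\partial D$ the vector $\tau=\nabla w$ is tangent, so we may differentiate $\nabla w\cdot\bn=0$ in the direction $\tau$. As $D$ is convex, this gives
\begin{equation}\label{boundary}
\partial_\bn\Phi=2\nabla^2w(\tau,\bn)=-2\,\tau\cdot\partial_\tau\bn\le0\quad\text{on }\partial D.
\end{equation}
Suppose that $\max\Phi>M$. By \eqref{interior}, $L\Phi>0$ near every maximum point, so none of these points lies in $D$. At a maximum point on $\partial D$, Hopf's boundary point lemma \cite[Lemma 3.4]{GT} then gives $\partial_\bn\Phi>0$. This contradicts \eqref{boundary}.
\end{proof}

Next we bound the unfiltered sensitivity.

\begin{lem}\label{sensitivity}
For all $\mu,\nu\in\cP(\clD)$ and $x,y\in\clD$,
\begin{align}
\|S_\delta[\mu]\|_{C^2}+\|\Delta S_\delta[\mu]\|_{C^2}&\le A,\label{smooth}\\
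|\nabla S_\delta[\mu](x)-\nabla S_\delta[\nu](y)|&\le A\big(|x-y|+\cW_1(\mu,\nu)\big).\label{lip}
\end{align}
\end{lem}
\begin{proof}
Let $\rho=p_\delta\mu$ and $\tilde\rho=p_\delta\nu$, with states $u$ and $\tilde u$. Lemma \ref{energy} gives $\|S[\rho]\|_1\le A$, so \eqref{smooth} follows from \eqref{heat}. The same lemma gives
\begin{align*}
\|S[\rho]-S[\tilde\rho]\|_1
&\le\|\kappa'(\rho)-\kappa'(\tilde\rho)\|_\infty\|Eu\|_2^2+\sup|\kappa'|\,\|E(u-\tilde u)\|_2\|E(u+\tilde u)\|_2\\
&\le A\|\rho-\tilde\rho\|_\infty.
\end{align*}
By \eqref{heat} for Dirac masses, $p^r_\delta(z,\cdot)$ is $A$-Lipschitz for every $z\in\clD$. Integrating against couplings of $\mu$ and $\nu$, we obtain $\|\rho-\tilde\rho\|_\infty\le A\cW_1(\mu,\nu)$. Hence $\|S_\delta[\mu]-S_\delta[\nu]\|_{C^2}\le A\cW_1(\mu,\nu)$ by \eqref{heat}. Together with \eqref{smooth} and the convexity of $D$, this proves \eqref{lip}.
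\end{proof}

\begin{thm}\label{main}
Let $D$ be a bounded convex domain with $C^3$ boundary, and consider either problem of Section \ref{formulation}. Let $\eta>0$, and let $\mu_t$ and $\mu_t^\eta$ solve \eqref{flows} on $[0,T]$ with the same initial value $\bar\mu\in\cP(\clD)$. Then, for all $t\in[0,T]$ and $q\in[1,\infty)$,
\[
\cW_q(\mu_t,\mu_t^\eta)\le A\min\{\eta,1\}\,te^{At}.
\]
In particular, \eqref{original} holds for all $\eta>0$ and $\gamma\in(0,\frac12)$, and $\sup_{t\in[0,T]}\cW_2(\mu_t,\mu_t^\eta)=O(\eta)$ as $\eta\to0$.
\end{thm}
\begin{proof}
We first compare the velocities. Fix $\mu\in\cP(\clD)$, and write $a=p_\ep\mu$, $S=S_\delta[\mu]$ and $S^\eta=S^\eta[\mu]$. We have $a\ge\min p_\ep^r>0$, and $\|a\|_{C^2}\le A$ by \eqref{heat}. So a single constant $K$ satisfies \eqref{K} for all $\mu$. Since $\partial_\bn S=0$, the difference $w=S^\eta-S$ solves \eqref{neumann} with
\[
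h=\eta\,(a\Delta S+\nabla a\cdot\nabla S).
\]
By \eqref{smooth}, $\|h\|_{C^1}\le A\eta$, and Lemma \ref{contraction} gives $|\nabla S^\eta-\nabla S|\le A\eta$. Applied to $w=S^\eta$ and $h=S$, the lemma also gives $|\nabla S^\eta|\le A$. Therefore
\begin{equation}\label{velocity}
\max_{\clD}|\nabla S^\eta[\mu]-\nabla S_\delta[\mu]|\le A\min\{\eta,1\}\qquad\text{for all }\mu\in\cP(\clD).
\end{equation}

We now compare the flows. The $C^2$-norms of $S_\delta[\mu]$ and, for fixed $\eta$, of $S^\eta[\mu]$ are bounded independently of $\mu$, by \eqref{smooth} and the bound stated after \eqref{neumann}. So \eqref{char} applies to both curves. Write $\mu_t=(X_t)_\sharp\bar\mu$ and $\mu_t^\eta=(X_t^\eta)_\sharp\bar\mu$, and set
\[
r(t):=\|X_t^\eta-X_t\|_{L^\infty(\bar\mu)}.
\]
The function $r$ is continuous because the velocities are bounded. Since $(X_t,X_t^\eta)_\sharp\bar\mu$ is a coupling, $\cW_q(\mu_t,\mu_t^\eta)\le r(t)$ for every $q$. By \eqref{velocity} and \eqref{lip}, for $\bar\mu$-a.e.\ $x$,
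\begin{align*}
|X_t^\eta(x)-X_t(x)|
&\le\int_0^t\big|\nabla S^\eta[\mu_s^\eta](X_s^\eta(x))-\nabla S_\delta[\mu_s](X_s(x))\big|\,ds\\
&\le A\int_0^t\big(\min\{\eta,1\}+r(s)\big)\,ds.
\end{align*}
Taking the essential supremum and applying Gronwall's inequality, we get
\[
r(t)\le\min\{\eta,1\}(e^{At}-1)\le A\min\{\eta,1\}\,te^{At}.
\]
Finally, \eqref{original} follows because $\min\{\eta,1\}\le\eta^{\frac12-\gamma}$.
\end{proof}

\begin{rem}
The order in \eqref{velocity} is attained at the uniform measure $\mu$ whenever $S_\delta[\mu]$ is not constant. In that case $a=|D|^{-1}$, and the filter multiplies the coefficient of $\phi_j$ by $(1+\eta\omega_j/|D|)^{-1}$. Any nonzero coefficient with $\omega_j>0$ then gives $\|\nabla S^\eta[\mu]-\nabla S_\delta[\mu]\|_2\ge c\min\{\eta,1\}$ with $c>0$.
\end{rem}

\end{document}
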